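\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{\emph{#1.}} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ug}{\underline{g}}
\newcommand{\og}{\overline{g}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Gain of $L^p$-integrability for 1D wave equations with superlinear and localized damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

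\begin{abstract}
We consider the wave equation on $(0,1)$ with Dirichlet conditions and damping $a(x)g(z_t)$, where $g$ is $C^1$ and non-decreasing, $g(0)=0$ and $g'(0)>0$. Its flow preserves the spaces $X_p=W^{1,p}_0\times L^p$, and we ask whether it improves the exponent $p\in[1,\infty)$. We first treat a coefficient $a$ lying between two positive constants. The time after which all solutions with data in $X_p$ are Lipschitz is then $0$, $1$ or $+\infty$, according to whether $1/|g|$ is integrable at both, one or neither of $\pm\infty$. We then treat a coefficient comparable to $(x-b)_+^\alpha$, with $0<b<1$, $\alpha\ge0$, and $|g(s)|$ comparable to $|s|^m$ at infinity, $m>1$. In this case we find all $(p,q,t)$ for which the flow at time $t$ maps $X_p$ into $X_q$. With $\kappa=(m-1)/(1+\alpha)$, nothing is gained if $p\le\max(1,\kappa)$. Otherwise the best exponent jumps after each time interval of length $2b$ by the rule $p\mapsto\kappa/(1+\kappa-p)_+$, and it becomes infinite after an explicit number of jumps. The proofs rest on a maximal inequality along characteristics.
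\end{abstract}

\section{Introduction}

This paper deals with the regularity of the solutions of
\begin{equation}\label{prob}
\left\{
\begin{array}{ll}
z_{tt}-z_{xx}+a(x)g(z_t)=0 & \text{in }\R_+\times(0,1),\\
z(t,0)=z(t,1)=0 & \text{for }t\ge0,\\
z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1 & \text{on }(0,1),
\end{array}
\right.
\end{equation}
with data in $X_p=W^{1,p}_0(0,1)\times L^p(0,1)$. The coefficient $a$ is bounded and non-negative. The function $g$ is $C^1$ and non-decreasing, with $g(0)=0$ and $g'(0)>0$.

In the Hilbertian framework $p=2$, most of the literature concerns the decay of the energy, but some regularizing effects of a superlinear damping are known. For the damping $|z_t|^{m-1}z_t$ acting on all of $\R^n$ with $m\le(n+2)/n$, Todorova, U\u{g}urlu and Yordanov \cite{TUY} show that the gradient of a finite energy solution is in $L^{m+1}$ of space and time, locally in time. Joly, M\'etivier and Rauch \cite{JMR} show that such a damping can smooth a singularity passing through a focal point. For a class of semilinear systems in one dimension, Rauch and Reed \cite{RR} show that a superlinear dissipation absorbs Dirac masses. On the other hand, a power damping alone gives no bound on the energy that is independent of the data, see \cite{Carpio} and the recent paper \cite{Liao}.

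The $L^p$ framework goes back to Haraux \cite{Haraux}, who found that the energies
\[
E_p(t)=\frac1p\int_0^1\big(|z_x+z_t|^p+|z_x-z_t|^p\big)\,dx
\]
do not increase. Chitour, Marx and Prieur \cite{CMP} established well-posedness in $X_\infty$ and semi-global stability. Linear localized dampings were treated in \cite{KMJC,CN}. Our starting point is the paper of Kafnemer and Chitour \cite{KC}. They observed that $E_p$ also decreases along the difference of two solutions, and used this to construct weak solutions in $X_p$, $p\ge2$, with no growth condition on $g$. They also proved exponential decay for strong solutions, using the extra regularity to bound $z_t$ in $L^\infty$. This study was continued in \cite{CKMM}, where weak solutions for $p<2$ are obtained when $g$ is globally Lipschitz.

In all these works on $X_p$, the integrability of the data is propagated but not improved. Yet \cite{KC} produces one semigroup $S(t)$ that contracts a whole scale of spaces. For nonlinear diffusion semigroups with this property one asks for $L^p$--$L^q$ estimates, see \cite{CH}. We ask the same question for the string:
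\begin{center}
\emph{for which $p$, $q$ and $t$ does $S(t)$ map $X_p$ into $X_q$?}
\end{center}
A linear damping gains nothing, since the flow can be reversed. A superlinear damping acts on $z_t$ only, so it is not clear that it can reduce a large $z_x$. To our knowledge the question has not been considered before. We give two answers.

The first one requires no convexity, oddness or growth condition on $g$. If $1/|g|$ is integrable at $+\infty$ and at $-\infty$, then every solution with data in $X_1$ is locally Lipschitz for $t>0$ in any open set where $a$ is bounded away from zero, with an explicit bound (Theorem~\ref{thm:local}). When $\inf a>0$, this Osgood condition is also necessary for an instantaneous regularization. If it holds on one side only, regularization takes place exactly for $t>1$, and if it holds on neither side, it never does (Theorem~\ref{thm:tri}).

The second one concerns the localized case, with $a$ comparable to $(x-b)_+^\alpha$ and $|g(s)|$ comparable to $|s|^m$ at infinity, $m>1$. A high pulse is then not absorbed by the damping region. It is sent back by its edge $x=b$, in general lower and wider, and it returns after a time $2b$. Theorem~\ref{thm:stair} gives the best exponent $q$ for every $p\in[1,\infty)$ and every $t>0$, all endpoints included. For instance, let $g(s)=s+s^5$ and $a(x)=(x-b)_+^2$. The smallest space of the scale that contains all finite energy solutions at time $t$ is
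\[
X_2\ \text{ for }t\le2b,\qquad X_4\ \text{ for }2b<t\le4b,\qquad X_\infty\ \text{ for }t>4b .
\]
With the same $g$ and $a(x)=(x-b)_+$, it is $X_2$ for all times.

We use the Riemann invariants and the convex functionals of \cite{Haraux,CMP,KMJC,KC}, together with level set truncations in the manner of De Giorgi. The Osgood barrier is a classical device, but it cannot be applied directly, because the damping vanishes where the two invariants are equal. The new point is that, for every $g$, the invariants stay bounded on all characteristics outside a set of small measure. We then build a barrier that decreases only when a good characteristic is crossed. Results in a similar spirit, for other equations, are the gradient bounds of \cite{AC} for one-dimensional parabolic equations and the decay estimate of \cite{IR} for the Carleman model.

Section~\ref{sec:statement} fixes the hypotheses and the notion of solution. Section~\ref{sec:active} studies the region where the damping is active and proves Theorems~\ref{thm:local} and~\ref{thm:tri}. Section~\ref{sec:localized} is devoted to Theorem~\ref{thm:stair}. The proofs of these theorems are self-contained.

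\section{Statement of the problem}\label{sec:statement}

The following two hypotheses are in force throughout the paper.

\medskip\noindent
$\mathbf{(H_1)}$ $a:[0,1]\to\R_+$ is a bounded Borel function.

\medskip\noindent
$\mathbf{(H_2)}$ $g:\R\to\R$ is $C^1$ and non-decreasing, $g(0)=0$ and $g'(0)>0$.

\medskip\noindent
For $s\ge0$ we set $\ug(s)=\min(g(s),-g(-s))$ and $\og(s)=\max(g(s),-g(-s))$.

The Riemann invariants $\rho=z_x+z_t$ and $\xi=z_x-z_t$ satisfy
\begin{equation}\label{riem}
\rho_t-\rho_x=-a\,g\Big(\frac{\rho-\xi}2\Big),\qquad
\xi_t+\xi_x=a\,g\Big(\frac{\rho-\xi}2\Big),\qquad
\rho=\xi\ \text{ at }x=0,1.
\end{equation}
We write $u=(\rho,\xi)$, $|u|=\max(|\rho|,|\xi|)$ and
\[
\|u\|_p=\Big(\int_0^1(|\rho|^p+|\xi|^p)\,dx\Big)^{1/p},\qquad \|u\|_\infty=\operatorname*{ess\,sup}_{(0,1)}|u|.
\]
Inequalities between pairs are understood componentwise. The space $X_p$ is identified with the set of $u\in L^p(0,1)^2$ such that $\int_0^1(\rho+\xi)\,dx=0$. It is convenient to study \eqref{riem} without this constraint.

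We remove the boundary by reflection. We extend $a$ to an even $2$-periodic function, and $\rho,\xi$ to $2$-periodic functions such that $\rho(t,-x)=\xi(t,x)$. Let $g_x=g$ if $x\in[0,1)+2\mathbb Z$, and $g_x(s)=-g(-s)$ otherwise. With $D_\pm=\partial_t\pm\partial_x$, System \eqref{riem} becomes
\begin{equation}\label{sys}
D_-\rho=-G,\qquad D_+\xi=G,\qquad G=a(x)\,g_x\Big(\frac{\rho-\xi}2\Big)\qquad\text{in }\R_+\times\R.
\end{equation}
The lines $x+t=\text{const}$ are the $\rho$-characteristics, and the lines $x-t=\text{const}$ are the $\xi$-characteristics. A \emph{bounded solution} is a bounded Borel pair $u$, with the above symmetries, which satisfies \eqref{sys} in integral form on every characteristic. Its initial value is $u_0=(\rho_0,\xi_0)$. Differential inequalities are understood almost everywhere on each characteristic.

For $\tau>0$ and $x_0\in\R$, the \emph{triangle} with apex $(\tau,x_0)$ and base $J=[x_0-\tau,x_0+\tau]$ is
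\[
\Delta=\{(t,x):0\le t\le\tau,\ |x-x_0|\le\tau-t\}.
\]
We shall use the following form of Gronwall's lemma, on a triangle or on $[0,T]\times\R$. Let $P,Q\ge0$ be bounded Borel functions which vanish at $t=0$ and are Lipschitz on the $\rho$- and $\xi$-characteristics respectively. Then
\begin{equation}\label{gron}
D_-P\le LQ\ \text{ and }\ D_+Q\le LP\quad\Longrightarrow\quad P=Q=0 .
\end{equation}
Indeed, by iteration $\max(P,Q)\le C(Lt)^j/j!$ for all $j$.

The next proposition collects standard facts, compare \cite{CMP,KC}.

\begin{Proposition}\label{prop:basic}
Every bounded Borel datum gives a unique bounded solution, and the following holds.
\begin{itemize}
\item[$(i)$] If $u$ is a bounded solution, so is $u+(c,c)$ for $c\in\R$. If $u_0\le\tilde u_0$, then $u\le\tilde u$.
\item[$(ii)$] For two bounded solutions and $1\le p\le\infty$, $\|u(t)-\tilde u(t)\|_p$ is non-increasing. The integral $\int_0^1(\rho+\xi)\,dx$ is constant.
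\item[$(iii)$] Let $\Delta$ be a triangle, $0\le t\le\tau$, and let $\F$ be $C^1$ and convex. Then
\begin{multline}\label{flux}
\int_{|x-x_0|\le\tau-t}\big(\F(\rho)+\F(\xi)\big)(t,x)\,dx
+2\int_0^t\big(\F(\rho(s,x_0-\tau+s))+\F(\xi(s,x_0+\tau-s))\big)\,ds\\
+\iint_{\Delta\cap([0,t]\times\R)}|G|\,|\F'(\rho)-\F'(\xi)|
=\int_J\big(\F(\rho_0)+\F(\xi_0)\big)\,dx.
\end{multline}
\end{itemize}
\end{Proposition}

\begin{pf}
Suppose first that $g$ is globally Lipschitz. Picard iteration gives a solution that is bounded on bounded time intervals. The difference $(\hat\rho,\hat\xi)$ of two solutions satisfies
\[
D_-\hat\rho=\theta(\hat\xi-\hat\rho),\qquad D_+\hat\xi=\theta(\hat\rho-\hat\xi),\qquad 0\le\theta\le L .
\]
Applying \eqref{gron} to $\hat\rho_+$ and $\hat\xi_+$ gives the comparison principle. Uniqueness follows, and hence so do the symmetries. The constants $(c,c)$ are solutions, so $|u|\le\sup|u_0|$. The general case is obtained by modifying $g$ outside $[-\sup|u_0|,\sup|u_0|]$.

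For $\F$ convex and $C^1$ we have
\[
D_-\F(\hat\rho)+D_+\F(\hat\xi)=-\theta(\hat\rho-\hat\xi)\big(\F'(\hat\rho)-\F'(\hat\xi)\big)\le0 .
\]
Integrating over a period gives $(ii)$, the cases $p=1$ and $p=\infty$ being limits. For $(iii)$, integrate $D_-\F(\rho)=-G\F'(\rho)$ and $D_+\F(\xi)=G\F'(\xi)$ along the characteristics issued from $J$, and note that $G$ has the sign of $\rho-\xi$.
\end{pf}

\begin{Definition}\label{def:weak}
We denote by $S(t)$ the continuous extension to $L^1(0,1)^2$ of the map $u_0\mapsto u(t)$. For $Z_0=(z_0,z_1)\in X_1$, the weak solution of \eqref{prob} is $(z,z_t)(t)=S(t)Z_0$.
\end{Definition}

The semigroup $S(t)$ preserves the order, commutes with the addition of constants $(c,c)$, and contracts every $L^p(0,1)^2$ and every $X_p$.

\begin{Remark}\label{rem:limit}
Definition~\ref{def:weak} is the density construction of \cite{KC}, and for $p\ge2$ it gives the weak solutions of that paper. Any $u_0\in L^p(0,1)^2$ is the $L^1$ limit of its truncations, whose $L^p$ norms are not larger. By Fatou's lemma, it is therefore enough to prove our upper bounds for bounded solutions, with constants that do not depend on $\sup|u_0|$. In any open set where the approximations are uniformly bounded, the limit solves \eqref{prob} in the sense of distributions.
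\end{Remark}

\section{Regularization where the damping is active}\label{sec:active}

The results of this section depend on the two Osgood conditions
\[
\mathbf{(O_+)}\quad\int_1^\infty\frac{ds}{g(s)}<\infty,\qquad\qquad
\mathbf{(O_-)}\quad\int_1^\infty\frac{ds}{|g(-s)|}<\infty .
\]
When both hold, $1/\ug$ is integrable at infinity. It is not integrable at $0$, so the relation
\[
\int_{\Psi(t)}^\infty\frac{ds}{\ug(s)}=t
\]
defines a decreasing function $\Psi:(0,\infty)\to(0,\infty)$ with $\Psi'=-\ug(\Psi)$ and $\Psi(0^+)=+\infty$.

\begin{Theorem}\label{thm:local}
Assume $\mathbf{(O_+)}$ and $\mathbf{(O_-)}$. Let $u$ be a bounded solution, $\tau>0$, $M>0$ and $J=[x_0-\tau,x_0+\tau]$. If $0<a_0\le a\le a_1$ on $J$ and $\int_J(|\rho_0|+|\xi_0|)\,dx\le M$, then
\begin{equation}\label{pointwise}
|u(\tau,x_0)|\le\frac{12M}{\tau}+3\sqrt{a_1M\,\og\Big(\frac{3M}\tau\Big)}+2\Psi\Big(\frac{a_0\tau}4\Big).
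\end{equation}
Consequently, let $\omega$ be relatively open in $[0,1]$ with $\inf_\omega a>0$, let $\omega'\subset\omega$ be compact and let $t_0>0$. For every weak solution, $z_x$ and $z_t$ are bounded on $[t_0,\infty)\times\omega'$, uniformly for data in bounded subsets of $X_1$.
\end{Theorem}

\begin{Theorem}\label{thm:tri}
Assume that $a\ge a_0>0$ on $[0,1]$, and let $1\le p<\infty$ and $t>0$. Then $S(t)X_p\subset X_\infty$ if and only if one of the following occurs:
\begin{itemize}
\item[$(i)$] both $\mathbf{(O_+)}$ and $\mathbf{(O_-)}$ hold;
\item[$(ii)$] exactly one of them holds and $t>1$.
\end{itemize}
In these cases $S(t)$ maps bounded subsets of $X_1$ to bounded subsets of $X_\infty$.
\end{Theorem}

\begin{Remark}
In case $(i)$, Problem \eqref{prob} thus has a distributional solution for $t>0$, in the class $C(\R_+;X_1)\cap L^\infty_{\rm loc}((0,\infty);X_\infty)$, for every datum in $X_1$ and however fast $g$ grows. This range of data and nonlinearities is not covered by \cite{KC,CKMM}.
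\end{Remark}

\subsection{A maximal inequality along characteristics}

The following lemma uses neither an Osgood condition nor a lower bound on $a$.

\begin{Lemma}\label{lem:max}\textbf{\textup{(Few characteristics carry large values)}}
Let $u$ be a bounded solution and let $\Delta$ be a triangle of height $\tau$ and base $J$. Assume that $a\le a_1$ on $J$ and $\int_J(|\rho_0|+|\xi_0|)\,dx\le M$. For $k>0$, set
\[
B_\rho=\{x+t:(t,x)\in\Delta,\ \rho(t,x)>2k\},\qquad
B_\xi=\{x-t:(t,x)\in\Delta,\ \xi(t,x)>2k\}.
\]
Then, for $0<c\le k/2$,
\begin{equation}\label{maxineq}
|B_\rho|+|B_\xi|\le\frac Mk+\frac Mc+\frac{a_1\og(c)\,\tau M}{k^2}.
\end{equation}
\end{Lemma}

\begin{pf}
The two sets are measurable, because each invariant is continuous on its own characteristics. Let $\beta(s)=\min((s-k)_+,k)$. If $r\in B_\rho$, then $\beta(\rho)$ reaches the value $k$ on the segment $\Delta\cap\{x+t=r\}$. Integrating along this segment,
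\[
k\le\beta(\rho_0(r))+\int(-G)_+\one_{\{k<\rho<2k\}}\,dt .
\]
The same holds on $B_\xi$ with $\xi$ and $G_+$. Now $G<0$ implies $\rho<\xi$, and $G>0$ implies $\xi<\rho$. Integrating in $r$ and adding the two inequalities, we get
\begin{equation}\label{BE}
k\big(|B_\rho|+|B_\xi|\big)\le M+\iint_E|G|,\qquad E=\Delta\cap\{k<\min(\rho,\xi)<2k\}.
\end{equation}

By \eqref{flux}, with $\F$ approximating $|\cdot|$, the integral of $|\rho|+|\xi|$ on each horizontal section of $\Delta$ is at most $M$. Hence $|E|\le\tau M/k$. The part of $E$ where $|\rho-\xi|\le2c$ therefore contributes at most $a_1\og(c)\tau M/k$ to the integral in \eqref{BE}.

For the rest of $E$, use \eqref{flux} with $\F(0)=0$ and $\F'(s)=\min((s-k)_+,2k)$. We have $0\le\F(s)\le2k|s|$, so
\[
\iint_\Delta|G|\,|\F'(\rho)-\F'(\xi)|\le2kM .
\]
On $E$ we have $k<\min(\rho,\xi)$ and $\min(\rho,\xi)+2c<3k$. Thus $|\F'(\rho)-\F'(\xi)|\ge2c$ at the points of $E$ where $|\rho-\xi|>2c$, and these points contribute at most $kM/c$. Dividing \eqref{BE} by $k$ gives \eqref{maxineq}.
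\end{pf}

\subsection{The barrier}

\begin{pf}[Proof of Theorem~\ref{thm:local}]
Let $\Delta$ be the triangle with apex $(\tau,x_0)$. Apply Lemma~\ref{lem:max} with
\[
c=\frac{3M}\tau,\qquad k=\frac{6M}\tau+\sqrt{2a_1M\og(c)} .
\]
This gives $|B_\rho|+|B_\xi|\le\tau/6+\tau/3+\tau/2=\tau$. On $\Delta$, define the Lipschitz function
\[
\sigma(t,x)=\Big(t-\tfrac12\big|B_\xi\cap[x-t,\infty)\big|-\tfrac12\big|B_\rho\cap(-\infty,x+t]\big|\Big)_+ .
\]
It is a clock that stops while a bad characteristic is being crossed. More precisely, $\sigma(0,\cdot)=0$, $\sigma(\tau,x_0)\ge\tau/2$, and
\[
0\le D_-\sigma\le\one_{\{x-t\notin B_\xi\}},\qquad 0\le D_+\sigma\le\one_{\{x+t\notin B_\rho\}} .
\]
Choose $\eta>0$ such that $2\Psi(\eta)\ge\sup|u|$, and set
\[
V=\Psi\Big(\eta+\frac{a_0\sigma}2\Big),\qquad U=2k+2V,\qquad P=(\rho-U)_+,\qquad Q=(\xi-U)_+ .
\]
Then $P=Q=0$ at $t=0$, and $D_\pm U=-a_0\ug(V)D_\pm\sigma$. Since $u$ is bounded, $|G|\le L|\rho-\xi|$ for some $L$.

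On a $\rho$-characteristic, $D_-P=0$ almost everywhere on $\{P=0\}$. Where $P>0$, we have $D_-P=-G-D_-U$, and there are two cases.
\begin{itemize}
\item If $x-t\notin B_\xi$, then $\xi\le2k$, so $(\rho-\xi)/2>V$. Hence $G\ge a_0\ug(V)\ge-D_-U$ and $D_-P\le0$.
\item If $x-t\in B_\xi$, then $D_-U=0$. Hence $D_-P=-G\le L(\xi-\rho)_+\le LQ$.
\end{itemize}
Thus $D_-P\le LQ$. In the same way $D_+Q\le LP$, and \eqref{gron} gives $P=Q=0$. At the apex,
\[
\max(\rho,\xi)(\tau,x_0)\le2k+2\Psi(a_0\tau/4).
\]
The pair $-u$ solves \eqref{sys} with $g(s)$ replaced by $-g(-s)$, which does not change $\ug$ and $\og$. This proves \eqref{pointwise}.

For the last assertion, choose $\tau\le\min(t_0,1)$ so small that the extended function $a$ is at least $\inf_\omega a$ on $[x_0-\tau,x_0+\tau]$ for all $x_0\in\omega'$. Apply \eqref{pointwise} to the solution restarted at time $t-\tau$, with any $M\ge2\|u_0\|_1$, and use Remark~\ref{rem:limit}.
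\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:tri}]
Case $(i)$ follows from Theorem~\ref{thm:local}. The change $z\mapsto-z$ exchanges $\mathbf{(O_+)}$ and $\mathbf{(O_-)}$. So, when exactly one condition holds, we may assume that it is $\mathbf{(O_+)}$. Let $a_1=\sup a$.

\medskip\noindent\textbf{Sufficiency of $(ii)$.}
Since $X_\infty$ is invariant, it is enough to bound $u(T)$ for $1<T\le2$. The triangle with apex $(3,1/2)$ contains $[0,2]\times[0,1]$, and we may take $M\ge6\|u_0\|_1$ on its base. In \eqref{maxineq}, choose first $c$ and then $k$ large, depending on $u$ only through $M$, so that $|B_\xi|\le(T-1)/2$.

Let $\Psi_+$ be defined like $\Psi$, with $g$ in place of $\ug$. On $[0,T]\times[0,1]$, set
\[
\sigma(t,x)=\tfrac12\big|\{r:x-t\le r\le0\}\setminus B_\xi\big|,\qquad
U=2k+2\Psi_+\Big(\eta+\frac{a_0\sigma}2\Big),
\]
where $2\Psi_+(\eta)\ge\sup|u|$. Define $P$ and $Q$ as before. We have $\sigma(0,\cdot)=0$, $D_+\sigma=0$ and $0\le D_-\sigma\le\one_{\{x-t\notin B_\xi\}}$. The two cases of the previous proof give $D_-P\le LQ$, because the first one only involves $g$ at positive arguments. Since $D_+U=0$, the second case gives $D_+Q\le LP$.

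Extend $U$ to an even $2$-periodic function of $x$. Then $P(t,-x)=Q(t,x)$, so both inequalities hold on $[0,T]\times\R$, and $P=Q=0$. As $\sigma(T,x)\ge(T-1)/4$ on $[0,1]$, we obtain
\[
\max(\rho,\xi)(T,\cdot)\le2k+2\Psi_+\big(a_0(T-1)/8\big).
\]
The pair $-(\xi,\rho)(t,1-x)$ solves \eqref{riem} with the same $g$ and the coefficient $a(1-x)$. This gives the corresponding lower bound.

\medskip\noindent\textbf{Necessity.}
Take $\rho_0=0$ and $\xi_0(x)=|\log x|$ on $(0,1)$. After subtracting a constant, this datum belongs to every $X_p$ with $p<\infty$. The bounded solutions $u^j$ with data $\min(u_0,j)$ satisfy $0\le u^j(t)\le S(t)u_0$. Since $\rho^j\ge0$,
\[
D_+\xi^j\ge-a_1\,|g_x(-\xi^j/2)| .
\]
Let $\phi^\pm_t$ be the flow of $v'=-a_1|g(\pm v/2)|$ on $\R_+$. The quantity $\phi_t^\pm(v)$ is non-decreasing in $v$ and non-increasing in $t$. If $\mathbf{(O_\pm)}$ fails, it tends to $+\infty$ with $v$, for every $t$. Along a characteristic, $\xi^j$ is bounded below by the flow $\phi^-$ in $(0,1)+2\mathbb Z$, and by the flow $\phi^+$ in the other unit intervals.

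Suppose that both conditions fail. For almost every $x\in(0,1)$, we then have $\xi(t,x+t)\ge(\phi_t^+\circ\phi_t^-)^{\lceil t\rceil+1}(|\log x|)$. This tends to $+\infty$ as $x\to0^+$.

Suppose that only $\mathbf{(O_-)}$ fails. Then $\xi(1,1+x)\ge\phi_x^+\big(\phi_1^-(|\log x|)\big)$. For each fixed $v$, the right-hand side is at least $\phi^+_x(v)$ when $x$ is small, and $\phi_x^+(v)\to v$ as $x\to0^+$. So $S(1)u_0$ is unbounded. By the invariance of $L^\infty$, so is $S(t)u_0$ for all $t\le1$.
\end{pf}

\section{Localized damping}\label{sec:localized}

We now let the damping act on $(b,1]$ only, and we add the following hypothesis.

\medskip\noindent
$\mathbf{(H_3)}$ There exist $b\in(0,1)$, $\alpha\ge0$, $m>1$ and $C_0\ge1$ such that $a=0$ on $[0,b]$ and
\begin{align*}
C_0^{-1}(x-b)^\alpha&\le a(x)\le C_0(x-b)^\alpha&&\text{for }b<x\le1,\\
C_0^{-1}|s|^m&\le|g(s)|\le C_0|s|^m&&\text{for }|s|\ge1 .
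\end{align*}

By $\mathbf{(H_2)}$, both $\ug(s)$ and $\og(s)$ are then comparable to $s+s^m$ on $\R_+$. We define
\[
\kappa=\frac{m-1}{1+\alpha},\qquad
\Lambda(p)=
\begin{cases}
p&\text{if }p\le\kappa,\\[2pt]
\dfrac{\kappa}{1+\kappa-p}&\text{if }\kappa<p<1+\kappa,\\[8pt]
\infty&\text{if }p\ge1+\kappa .
\end{cases}
\]
The map $\Lambda:[1,\infty]\to[1,\infty]$ is continuous and non-decreasing. On the middle range, $\Lambda(p)-p=(p-1)(p-\kappa)/(1+\kappa-p)$. Hence $\Lambda(p)=p$ for $p\le\max(1,\kappa)$, and $\Lambda(p)>p$ for all larger finite $p$. We write $\Lambda^n$ for its $n$-th iterate.

\begin{Theorem}\label{thm:stair}
Assume $\mathbf{(H_3)}$. Let $1\le p<\infty$, $1\le q\le\infty$, and let $2nb<t\le2(n+1)b$ with $n\ge0$ an integer. Then
\[
S(t)X_p\subset X_q\quad\Longleftrightarrow\quad q\le\Lambda^n(p).
\]
When the inclusion holds, $S(t)$ maps bounded subsets of $X_p$ to bounded subsets of $X_q$. Moreover, there is a datum $Z_0\in X_p$ of arbitrarily small norm, independent of $t$ and $q$, such that $S(t)Z_0\notin X_q$ whenever $q>\Lambda^n(p)$.
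\end{Theorem}

\begin{Corollary}\label{cor:lip}
Assume $\mathbf{(H_3)}$. If $1\le p\le\max(1,\kappa)$, then $S(t)X_p\not\subset X_q$ for all $t>0$ and $q>p$. If $\max(1,\kappa)<p<\infty$, let $N$ be the least integer $n\ge1$ such that
\[
p\ge\pi_n:=\kappa+\frac1{1+\kappa+\dots+\kappa^{n-1}} .
\]
Then $S(t)X_p\subset X_\infty$ if and only if $t>2Nb$.
\end{Corollary}

Indeed, $\pi_1=1+\kappa$, $\Lambda(\pi_{n+1})=\pi_n$, and $\pi_n$ decreases to $\max(1,\kappa)$. So $\Lambda^n(p)=\infty$ exactly when $p\ge\pi_n$. For example, if $g(s)=s+s^3$ and $a(x)=(x-b)_+$, then $\kappa=1$ and $\pi_n=1+1/n$.

\begin{Remark}
The map $\Lambda$ can be guessed as follows. A pulse of height $A$ and width $A^{-p}$ enters the damping region down to the depth $d$ at which $d^{1+\alpha}A^{m-1}\approx1$, that is, $d\approx A^{-\kappa}$. If it is shorter than $d$, it comes back with a comparable area, spread over the length $d$. Its new height is $A'\approx A^{1+\kappa-p}$ and its new width is $(A')^{-\Lambda(p)}$. If it is longer than $d$, its height and width keep their order of magnitude.
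\end{Remark}

In this section, $c$ and $C$ denote positive constants. They may depend on $a$, $g$ and the parameters fixed in each statement, but not on the solution. We write $x=b+y$. For a bounded solution, $f(s)=\xi(s,b)$ denotes the wave entering the damping region. The extended coefficient $a$ vanishes on $[-b,b]$, so $\xi(t,x)=f(t+b-x)$ for $|x|\le b$. Therefore
\begin{equation}\label{free}
f(t+2b)=\rho(t,b),\qquad \int_0^b(|\rho|^q+|\xi|^q)(t,x)\,dx=\int_t^{t+2b}|f(s)|^q\,ds,
\end{equation}
with the usual modification if $q=\infty$.

\subsection{The gain during one round trip}

The positive part of Theorem~\ref{thm:stair} will follow by iterating the next proposition.

\begin{Proposition}\label{prop:step}
Let $\max(1,\kappa)<p\le1+\kappa$, $T>2b$ and $R>0$. There exists $C$ such that every bounded solution with $\|u_0\|_p\le R$ satisfies $\|u(T)\|_{\Lambda(p)}\le C$.
\end{Proposition}

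We need two lemmas.

\begin{Lemma}\label{lem:env}\textbf{\textup{(Envelope near the edge)}}
Under the hypotheses of Proposition~\ref{prop:step}, there exists $K$, independent of the solution, such that
\[
|u(t,b+y)|\le Ky^{-1/\kappa}\qquad\text{for }0<y\le1-b\text{ and }t\ge y/2 .
\]
\end{Lemma}

\begin{pf}
Apply \eqref{pointwise} with $x_0=b+y$ and $\tau=y/2$ to the solution restarted at time $t-\tau$. On $J=[b+y/2,b+3y/2]$, the extended coefficient $a$ is comparable to $y^\alpha$. By H\"older's inequality, the $L^1$ norm of $u(t-\tau)$ on $J$ is at most $CRy^{1-1/p}$. As $p>\kappa$ and $y<1$, we may take $M=Cy^{1-1/\kappa}$.

We have $\Psi(s)\le Cs^{-1/(m-1)}$ and $1+\alpha=(m-1)/\kappa$. Hence
\[
\frac M\tau\le Cy^{-1/\kappa},\qquad
a_1M\og\Big(\frac{3M}\tau\Big)\le Cy^{1+\alpha-(m+1)/\kappa}=Cy^{-2/\kappa},\qquad
\Psi\Big(\frac{a_0\tau}4\Big)\le Cy^{-1/\kappa},
\]
and the lemma follows.
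\end{pf}

The wave sent back by the edge will be controlled by the nonlinear operator
\[
\mathcal Rv(s)=\int_\R\min\big(v(s'),|s-s'|^{-1/\kappa}\big)^{1+\kappa}\,ds',\qquad v\ge0 .
\]

\begin{Lemma}\label{lem:R}\textbf{\textup{(Reflection operator)}}
If $\max(1,\kappa)<r\le1+\kappa$, then
\[
\|\mathcal Rv\|_{L^{\Lambda(r)}(\R)}\le C\|v\|_{L^r(\R)}^r .
\]
\end{Lemma}

\begin{pf}
Let $q=\Lambda(r)$, so that $r=1+\kappa-\kappa/q$. The function $\min(1,|s|^{-1/\kappa})^{1+\kappa}$ belongs to $L^q(\R)$. By scaling, the $L^q$ norm of $\min(A,|s|^{-1/\kappa})^{1+\kappa}$ equals $CA^{1+\kappa-\kappa/q}=CA^r$ for every $A\ge0$. Minkowski's integral inequality gives the result.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:step}]
Let $q=\Lambda(p)$. Let $0<\delta\le\min(1-b,(T-2b)/3)$, to be fixed in Step 2, and consider the layer
\[
\Omega=\{(t,b+y):0\le y\le\delta,\ y\le t\le T\}.
\]
For $0\le s\le T$, the $\xi$-characteristic $t-y=s$ enters $\Omega$ at $y=0$, with the value $f(s)$. For $0\le s\le T+\delta$, the $\rho$-characteristic $t+y=s$ enters $\Omega$ at $y=\min(s/2,\delta)$, with a value that we call $h(s)$. Let $\xi^*(s)$ and $\rho^*(s)$ be the maxima of $|\xi|$ and $|\rho|$ on the parts of these lines that lie in $\Omega$. Set $\xi^*$ and $\rho^*$ equal to $0$ for the other values of $s$.

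The entering values are controlled as follows:
\begin{equation}\label{entry}
\|f\|_{L^p(0,T)}\le C,\qquad \|h\|_{L^p(0,2\delta)}\le C,\qquad |h|\le K\delta^{-1/\kappa}\ \text{ on }[2\delta,T+\delta].
\end{equation}
The first bound follows from \eqref{free} and $\|u(t)\|_p\le R$. The second one is \eqref{flux} with $\F=|\cdot|^p$, on the triangle with base $[b,b+2\delta]$. The third one is Lemma~\ref{lem:env}.

\medskip\noindent\textbf{Step 1: an inequality for the maximal functions.}
For $k\ge0$, let $v_k=(\rho^*-k)_++(\xi^*-k)_+$. By \eqref{sys} and the monotonicity of $g$, we have $D_-|\rho|\le a\,\og\big((|\xi|-|\rho|)_+\big)$. Hence
\[
D_-(|\rho|-k)_+\le a\,\og\big((|\xi|-k)_+\big)\le Cy^\alpha\big(1+(|\xi|-k)_+^m\big).
\]
The point of depth $y$ on the line $t+y=s$ lies on the $\xi$-characteristic $t-y=s-2y$. At such a point of $\Omega$, Lemma~\ref{lem:env} gives
\[
(|\xi|-k)_+\le w:=\min\big(v_k(s-2y),Ky^{-1/\kappa}\big).
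\]
Since $m=1+\kappa+\kappa\alpha$,
\[
y^\alpha w^m=(y^{1/\kappa}w)^{\kappa\alpha}w^{1+\kappa}\le C\min\big(v_k(s-2y),(2y)^{-1/\kappa}\big)^{1+\kappa}.
\]
We integrate along the characteristic. We then argue in the same way for $\xi$, with $s+2y$ in place of $s-2y$. This yields
\begin{equation}\label{star}
\begin{aligned}
(\rho^*-k)_+&\le(|h|-k)_++C_1\delta+C_1\mathcal Rv_k&&\text{on }[0,T+\delta],\\
(\xi^*-k)_+&\le(|f|-k)_++C_1\delta+C_1\mathcal Rv_k&&\text{on }[0,T],
\end{aligned}
\end{equation}
where $C_1$ depends neither on $\delta$ nor on $k$.

\medskip\noindent\textbf{Step 2: a continuity argument in the level $k$.}
Choose $r$ with $\max(1,\kappa)<r<p$ and $\Lambda(r)\ge p$. This is possible because $\Lambda$ is continuous and $\Lambda(p)>p$. Let $\Theta(k)=\|v_k\|_{L^r(\R)}$. The function $v_k$ is supported in $[0,T+1]$, and $(|f|-k)_+^r\le k^{r-p}|f|^p$, and likewise for $h$. So \eqref{star} and Lemma~\ref{lem:R} give, for $k>0$,
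\begin{equation}\label{boot}
\Theta(k)\le k^{1-p/r}\big(\|f\|_{L^p(0,T)}^{p/r}+\|h\|_{L^p(0,T+\delta)}^{p/r}\big)+C_2\delta+C_2\Theta(k)^r,
\end{equation}
with $C_2$ independent of $\delta$ and $k$.

As $r>1$, we can fix $\varepsilon>0$ such that $C_2(2\varepsilon)^r<\varepsilon$. Next we fix $\delta$ such that $C_2\delta\le\varepsilon/2$. Finally, by \eqref{entry}, there is $k_0$, independent of the solution, such that the first term on the right of \eqref{boot} is at most $\varepsilon/2$ for $k\ge k_0$. Then \eqref{boot} shows that $\Theta(k)\ne2\varepsilon$ for all $k\ge k_0$. The function $\Theta$ is continuous, and it vanishes for large $k$ because $u$ is bounded. Hence $\Theta(k_0)<2\varepsilon$.

\medskip\noindent\textbf{Step 3: conclusion.}
Let $W=\mathcal Rv_{k_0}$. By Lemma~\ref{lem:R}, $W$ is bounded in $L^{\Lambda(r)}(\R)$, hence in $L^p(0,T+1)$. By \eqref{star} and \eqref{entry}, $v_{k_0}$ is then bounded in $L^p(\R)$. A second use of Lemma~\ref{lem:R} gives $\|W\|_{L^q(\R)}\le C$. Since $h$ is bounded on $[2\delta,T+\delta]$, it follows from \eqref{star} that
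\[
\|\rho^*\|_{L^q(2\delta,T+\delta)}\le C .
\]
For $s\in[T-\delta,T+2b]$ we have $s-2b\in[2\delta,T]$, so $|f(s)|=|\rho(s-2b,b)|\le\rho^*(s-2b)$. Thus $f$ is bounded in $L^q(T-\delta,T+2b)$. By \eqref{star}, $\xi^*$ is bounded in $L^q(T-\delta,T)$.

We can now estimate $u(T)$ in $L^q$. On $(0,b)$ we use \eqref{free}. On $(b,b+\delta)$ we use $|\rho(T,b+y)|\le\rho^*(T+y)$ and $|\xi(T,b+y)|\le\xi^*(T-y)$. On $[b+\delta,1]$, $u(T)$ is bounded by Theorem~\ref{thm:local}.
\end{pf}

\subsection{The reflection of a pulse}

We now show that the edge does send back the wave described after Corollary~\ref{cor:lip}.

\begin{Lemma}\label{lem:pulse}\textbf{\textup{(Lower bound for the reflected wave)}}
There exist $\varepsilon\in(0,1-b)$ and $c_0\in(0,1)$ with the following property. Let $A\ge1$ and $d=\varepsilon A^{-\kappa}$. Let $u\ge0$ be a bounded solution such that $f\ge A$ on a compact interval $I\subset\R_+$ of length $\ell>0$. Then
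\begin{itemize}
\item[$(i)$] $\xi(s+y,b+y)\ge A/2$ for $s\in I$ and $0\le y\le d$;
\item[$(ii)$] $f\ge c_0A\min(1,\ell A^\kappa)$ on a compact interval of length $\max(\ell,d)$ contained in $I+2b+[d,2d]$.
\end{itemize}
\end{Lemma}

\begin{pf}
For $0\le v\le A$ we have $a(b+y)\og(v)\le\mu(y)v$, where $\mu(y)=Cy^\alpha A^{m-1}$. We fix $\varepsilon$ so small that $\int_0^d\mu\,dy\le C\varepsilon^{1+\alpha}\le\log2$. Since $\rho,\xi\ge0$, in the strip $0\le y\le d$ we have
\begin{equation}\label{lower}
D_+\min(\xi,A)\ge-\mu\min(\xi,A),\qquad D_-\min(\rho,A)\ge-\mu\min(\rho,A).
\end{equation}
The first inequality gives $(i)$.

Let $s\in I+[d,2d]$, and follow the $\rho$-characteristic $t+y=s$ from $y=d$ to $y=0$. If $\rho\ge A/4$ at some point of this segment, then $\rho(s,b)\ge A/8$ by \eqref{lower}. Otherwise $(i)$ shows that $\xi-\rho\ge A/4$ whenever $s-2y\in I$. Together with \eqref{lower}, this gives
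\[
D_-\rho+\mu\rho\ge c\,y^\alpha A^m\,\one_I(s-2y).
\]
We integrate and keep only the range $d/2\le y\le d$. Since $A^md^\alpha=\varepsilon^\alpha A^{1+\kappa}$, in both cases we obtain
\[
\rho(s,b)\ge\min\Big(\frac A8,\ cA^{1+\kappa}\,\big|I\cap[s-2d,s-d]\big|\Big).
\]
The function $s\mapsto|I\cap[s-2d,s-d]|$ is a trapezoid of height $\min(\ell,d)$, supported in $I+[d,2d]$. It is at least half its height on a compact interval of length $\max(\ell,d)$. Since $f(s+2b)=\rho(s,b)$, this proves $(ii)$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:stair}}

\noindent\textbf{The case $q\le\Lambda^n(p)$.}
If $n=0$ or $p\le\max(1,\kappa)$, then $\Lambda^n(p)=p$ and the contraction property is enough. Otherwise let $T=t/n>2b$. By Proposition~\ref{prop:step} and Remark~\ref{rem:limit}, $S(T)$ maps bounded subsets of $X_r$ to bounded subsets of $X_{\Lambda(r)}$ when $\max(1,\kappa)<r\le1+\kappa$. The same holds for $r>1+\kappa$, because $X_r\subset X_{1+\kappa}$ and $\Lambda(1+\kappa)=\infty$. We apply this $n$ times.

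\medskip\noindent\textbf{The case $q>\Lambda^n(p)$.}
For any $\eta>0$, define on $(0,1)$
\[
\xi_0=0,\qquad \rho_0(x)=\eta\,(b-x)^{-1/p}\,|\log(b-x)|^{-2}\,\one_{(b/2,b)}(x).
\]
After subtracting a constant, $u_0$ gives a datum $Z_0\in X_p$ of norm $O(\eta)$. It suffices to prove that $S(t)u_0\notin L^q$, and we may assume that $q<\infty$. By continuity of $\Lambda$, there is $r>p$ such that $\Lambda^n(r)<q$. Set $r_j=\Lambda^j(r)$, and note that $r_j<1+\kappa$ for $j<n$.

Let $u^A$ be the bounded solution with data $\xi_0^A=0$ and $\rho_0^A=A\one_{[b-A^{-r},b]}$ on $(0,1)$. Since $r>p$, we have $0\le u^A_0\le u_0$ almost everywhere when $A$ is large. Hence $\|S(t)u_0\|_q\ge\|u^A(t)\|_q$. Let $f$ be the entering wave of $u^A$.

We claim that, for $0\le j\le n$ and $A$ large, there are levels $A_j\le A$ and compact intervals $I_j$ such that $f\ge A_j$ on $I_j$ and, as $A\to\infty$,
\begin{equation}\label{induct}
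A_j\to\infty,\qquad |I_j|\asymp A_j^{-r_j},\qquad I_j\subset\big[2(j+1)b-A^{-r},\,2(j+1)b+o(1)\big].
\end{equation}
Here $\asymp$ means that the ratio stays between two positive constants. For $j=0$, take $A_0=A$ and $I_0=[2b-A^{-r},2b]$. If \eqref{induct} holds for some $j<n$, Lemma~\ref{lem:pulse}$(ii)$ provides $A_{j+1}\le A_j$ and $I_{j+1}$, with the required location. There are two cases.
\begin{itemize}
\item If $r_j\le\kappa$, then $A_{j+1}\asymp A_j$, $|I_{j+1}|\asymp|I_j|$ and $r_{j+1}=r_j$.
\item If $\kappa<r_j<1+\kappa$, then $A_{j+1}\asymp A_j^{1+\kappa-r_j}$ and $|I_{j+1}|\asymp A_j^{-\kappa}\asymp A_{j+1}^{-r_{j+1}}$.
\end{itemize}
This proves the claim.

Suppose that $2nb<t<2(n+1)b$. For large $A$ we have $I_n\subset[t,t+2b]$, and \eqref{free} gives
\[
\|u^A(t)\|_q^q\ge A_n^q\,|I_n|\asymp A_n^{q-r_n}\longrightarrow\infty .
\]

It remains to treat $t=2(n+1)b$. If $p<\kappa$, all the iterates $\Lambda^j(p)$ equal $p$. We have just shown that $S(t')u_0\notin L^q$ for $t'=t+b$, and the invariance of $L^q$ gives $S(t)u_0\notin L^q$.

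If $p\ge\kappa$, then $r>\kappa$, so $A^{-r}\le\varepsilon A^{-\kappa}\le\varepsilon A_n^{-\kappa}$ for large $A$. For $s\in I_n$, the depth $y=t-s$ therefore satisfies $-b<y\le\varepsilon A_n^{-\kappa}$. We get $\xi^A(t,b+y)\ge A_n/2$, by free propagation if $y\le0$ and by Lemma~\ref{lem:pulse}$(i)$ if $y>0$. Hence $\|u^A(t)\|_q^q\ge2^{-q}A_n^q|I_n|\to\infty$, which completes the proof.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AC} B. Andrews and J. Clutterbuck. Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. arXiv:1306.1278.

\bibitem{Carpio} A. Carpio. Existence of global solutions to some nonlinear dissipative wave equations. \emph{J. Math. Pures Appl.} 73, 1994.

\bibitem{CKMM} Y. Chitour, M. Kafnemer, P. Martinez and B. Mebkhout. $L^p$ asymptotic stability of 1D damped wave equation with nonlinear distributed damping. arXiv:2406.12085.

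\bibitem{CMP} Y. Chitour, S. Marx and C. Prieur. $L^p$-asymptotic stability analysis of a 1D wave equation with a nonlinear damping. \emph{J. Differential Equations} 269:8107--8131, 2020.

\bibitem{CN} Y. Chitour and H.-M. Nguyen. Exponential decay of solutions of damped wave equations in one dimensional space in the $L^p$ framework for various boundary conditions. arXiv:2212.09164.

\bibitem{CH} T. Coulhon and D. Hauer. Regularisation effects of nonlinear semigroups. arXiv:1604.08737.

\bibitem{Haraux} A. Haraux. $L^p$ estimates of solutions to some non-linear wave equations in one space dimension. \emph{Int. J. Math. Model. Numer. Optim.} 1, 2009.

\bibitem{IR} R. Illner and M. C. Reed. The decay of solutions of the Carleman model. \emph{Math. Methods Appl. Sci.} 3, 1981.

\bibitem{JMR} J.-L. Joly, G. M\'etivier and J. Rauch. Nonlinear hyperbolic smoothing at a focal point. \emph{Michigan Math. J.} 47, 2000.

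\bibitem{KC} M. Kafnemer and Y. Chitour. $L^p$-asymptotic stability of 1D damped wave equations with nonlinear and localized damping. arXiv:2208.02779.

\bibitem{KMJC} M. Kafnemer, B. Mebkhout, F. Jean and Y. Chitour. $L^p$-asymptotic stability of 1D damped wave equations with localized and linear damping. \emph{ESAIM Control Optim. Calc. Var.} 28, article 1, 2022.

\bibitem{Liao} M. Liao. Universal boundedness and sharp growth and decay rates for nonlinearly damped wave equations. arXiv:2612.42797.

\bibitem{RR} J. Rauch and M. C. Reed. Nonlinear superposition and absorption of delta waves in one space dimension. \emph{J. Funct. Anal.} 73:152--178, 1987.

\bibitem{TUY} G. Todorova, D. U\u{g}urlu and B. Yordanov. Asymptotic behavior and regularity for nonlinear dissipative wave equations in $\R^n$. Proceedings paper, 2008.

\end{thebibliography}
\end{document}
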